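\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of a Corrected, Sharp Regret Bound for an
Exploration-free Kalman Filter Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gornet, Mo, and Sinopoli studied a bandit whose rewards are linear
measurements of a hidden Gaussian state. They stated a linear regret bound for
KODE, the policy that is greedy with respect to the Kalman prediction. We show
that this bound is false as printed, and we prove a sharp replacement by one
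chain of three elementary steps. The replacement assumes a covariance
inequality that the original analysis uses but that its hypotheses do not imply.
Under that assumption, the original bound holds whenever the actions have affine
dimension at most three, and it can fail in every higher dimension. Our constant
is optimal in each dimension. Under the printed hypotheses alone no constant
suffices, because regret can grow superlinearly even in the plane. We also give
short proofs of the same authors' results on the prediction angle and on
implicit exploration.
\end{abstract}

\section{Introduction}

A learner that must choose repeatedly among uncertain actions usually spends
some rounds gathering information \cite{lattimore}. When actions are numerous
and rounds are scarce, it is tempting to skip this and always take the action
with the best forecast. The cost of doing so is measured by regret, the expected
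reward lost relative to an \textit{Oracle} that sees the state of the
environment.

Gornet, Mo, and Sinopoli \cite{GMS} examined this question when the state
follows a known Linear Gaussian Dynamical System (LGDS). Their policy, Kalman
filter Observability Dependent Exploration (KODE), takes its forecasts from the
Kalman filter. Their main performance guarantee \cite[Theorem~1]{GMS} bounds the
regret per round by $\sqrt{2/\pi}$ times the diameter of the action set,
measured with a steady-state error covariance.

This guarantee cannot be proved in its printed generality, for two independent
reasons. First, its proof assigns a half-normal law to the prediction error
along a direction that depends on the \textit{Oracle}'s action. That action
itself depends on the error, so the law need not be half-normal. Second, the
proof bounds the covariance under a changing action by the largest steady-state
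covariance of a fixed action. Switching, however, can be worse than every fixed
action. Each gap leads to a counterexample to the statement.

Our contribution is a corrected theorem with a very short proof. We use that a
maximum is subadditive, that the Gaussian law is symmetric, and the
Cauchy--Schwarz inequality. The \textit{Oracle}'s action never has to be
identified. Given a valid covariance bound, this yields the optimal constant in
every dimension. It recovers the inequality of \cite{GMS} when there are at most
four actions or the state has dimension at most three. Like that inequality, ours
does not grow with the number of actions in a fixed dimension.

Section~\ref{sec:problem} sets up the model and records the claim of
\cite{GMS}. Subsection~\ref{sec:performance} proves the regret and angle bounds,
and Subsection~\ref{sec:observability} treats implicit exploration.
Section~\ref{sec:examples} contains the counterexamples, and
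Section~\ref{sec:conclusion} concludes.

\subsection{Related Work}

The closest work is \cite{GMS}. From it we take the model, the comparison of
regret with prediction error, the induction on covariances, and the use of
Jensen's inequality for the angle. Related LGDS bandits appear in
\cite{GS}. The sequel \cite{GMS2} studies regret lower bounds and two policies
with exploration bonuses. In \cite{hwang}, sublinear regret is obtained under
latent linear dynamics, but against an open-loop benchmark. For a single decision
under a Gaussian posterior, \cite{petrik} gives high-confidence regret bounds,
including one that grows with the number of actions. We know of no earlier
correction of \cite[Theorem~1]{GMS}.

The tools are classical. Steps $(b)$ and $(c)$ of our main proof are the
textbook comparison of Gaussian width with diameter
\cite[Section~7.5]{vershynin}. Monotonicity of the Riccati map is obtained by
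minimizing over the filter gain, as in \cite{intermittent}. Both arguments are
written out in full. What we add is their combination into a sharp bound for
KODE, together with the counterexamples.

\smallskip
\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_d$
is the standard basis, and $\preceq$ is the positive semidefinite order. We write
$\kappa_m\triangleq\E\|w\|$ for $w\sim\N(0,I_m)$, with $\kappa_0=0$. This sequence
is strictly increasing, satisfies $\kappa_m\le\sqrt m$, and has
$\kappa_3=2\sqrt{2/\pi}$.

\section{Problem Formulation}\label{sec:problem}

For $t\ge0$, the hidden state $z_t\in\mathbb{R}^d$ and the reward $X_t$ obey
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t,\quad z_0\sim\N(0,\Sigma_0),\\
X_t=\langle a_t,z_t\rangle+\eta_t.
\end{cases}
\end{equation}
Here $\xi_t\sim\N(0,Q)$ and $\eta_t\sim\N(0,\sigma^2)$ with $\sigma>0$. The noises
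and $z_0$ are mutually independent, and all parameters are known. The action
$a_t\in\A$ is measurable with respect to $\F_{t-1}$, the sigma algebra generated
by $X_0,\dots,X_{t-1}$. We keep the standing assumptions of \cite{GMS}.

\begin{assumption}\label{as:actions}
The set $\A$ consists of $k$ unit vectors.
\end{assumption}

\begin{assumption}\label{as:control}
Controllability holds for $(\Gamma,Q^{1/2})$.
\end{assumption}

The regret over $n$ rounds is
\[
R_n\triangleq\sum_{t=1}^n\E[r_t],\qquad
r_t\triangleq\max_{a\in\A}\langle a,z_t\rangle-\langle a_t,z_t\rangle\ge0.
\]
Starting from $\hat z_{0|-1}=0$ and $P_{0|-1}=\Sigma_0$, the Kalman filter
computes
\begin{equation}\label{eq:kalman}
\begin{cases}
\hat z_{t+1|t}=\Gamma\hat z_{t|t-1}
 +\Gamma K_t\bigl(X_t-\langle a_t,\hat z_{t|t-1}\rangle\bigr),\\
K_t=P_{t|t-1}a_t/(a_t^\top P_{t|t-1}a_t+\sigma^2),\\
P_{t+1|t}=g(P_{t|t-1},a_t),
\end{cases}
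\end{equation}
where
\[
g(P,a)\triangleq\Gamma\Bigl(P-\frac{Paa^\top P}{a^\top Pa+\sigma^2}\Bigr)
\Gamma^\top+Q.
\]
KODE plays an action maximizing $\langle a,\hat z_{t|t-1}\rangle$, with ties
broken by any fixed rule. We measure the action set by its diameter and its affine
dimension,
\begin{align*}
D(P)&\triangleq\max_{a,a'\in\A}\sqrt{(a-a')^\top P(a-a')},\\
m&\triangleq\dim\operatorname{span}(\A-\A)\le\min\{d,k-1\}.
\end{align*}

Let $P_a\succeq0$ solve $P_a=g(P_a,a)$. Theorem~1 of \cite{GMS} asserts that if
an action $\overline a$ satisfies
\begin{equation}\label{eq:oldhyp}
P_{\overline a}\succeq P_{0|-1},\qquad
P_{\overline a}\succeq P_a\quad\text{for all }a\in\A,
\end{equation}
then the regret of KODE satisfies
\begin{equation}\label{eq:oldbound}
R_n\le n\sqrt{2/\pi}\,D(P_{\overline a}).
\end{equation}
Its proof needs $P_{t|t-1}\preceq P_{\overline a}$. In the proof of
\cite[Theorem~3]{GMS}, this is derived from the following condition, taken with
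$\overline P=P_{\overline a}$:
\begin{equation}\label{eq:newhyp}
\overline P\succeq P_{0|-1},\qquad
\overline P\succeq g(\overline P,a)\quad\text{for all }a\in\A.
\end{equation}
We will see that \eqref{eq:oldhyp} does not imply \eqref{eq:newhyp}.

\begin{problem}\label{prob}
Find the least $C_m$ such that $R_n\le C_m\,nD(\overline P)$ for every instance of
affine dimension $m$ satisfying \eqref{eq:newhyp}. Decide whether such a bound,
with $\overline P=P_{\overline a}$, follows from \eqref{eq:oldhyp} alone.
\end{problem}

We need two standard properties of the filter.

\begin{lemma}\label{lem:kalman}
Under any policy:
\begin{enumerate}
\item Given $\F_{t-1}$, the law of $z_t$ is $\N(\hat z_{t|t-1},P_{t|t-1})$.
\item If \eqref{eq:newhyp} holds, then $P_{t|t-1}\preceq\overline P$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements hold at $t=0$, and we use induction. Given $\F_{t-1}$, the action
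$a_t$ is fixed, so $(z_{t+1},X_t)$ is jointly Gaussian. Conditioning on $X_t$ gives
a Gaussian law with the parameters in \eqref{eq:kalman}. For the second statement,
minimizing a scalar quadratic shows that
\[
x^\top g(P,a)x=x^\top Qx+\min_{c\in\mathbb{R}}
\bigl\{\|P^{1/2}(\Gamma^\top x-ca)\|^2+c^2\sigma^2\bigr\}.
\]
Thus $g$ is monotone in $P$, and
$P_{t+1|t}\preceq g(\overline P,a_t)\preceq\overline P$.
\end{proof}

\section{Analysis of the Exploration-Free Method}

\subsection{Performance Analysis}\label{sec:performance}

The following theorem is our main result. Its first inequality requires no
hypothesis on the covariances.

\begin{theorem}\label{thm:main}
At every round, KODE satisfies
\begin{equation}\label{eq:round}
\E[r_t\mid\F_{t-1}]\le\frac{\kappa_m}{2}\,D(P_{t|t-1}).
\end{equation}
Consequently, if \eqref{eq:newhyp} holds, then
\begin{equation}\label{eq:main}
R_n\le\frac{\kappa_m}{2}\,nD(\overline P).
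\end{equation}
\end{theorem}

\begin{proof}
Fix the past, write $\hat z=\hat z_{t|t-1}$ and $P=P_{t|t-1}$, and let $\E_w$
average over $w\sim\N(0,I_d)$. KODE's conditional mean reward is
$\max_a\langle a,\hat z\rangle$, so
\begin{align*}
\E[r_t\mid\F_{t-1}]
&=\E_w\max_a\langle a,\hat z+P^{1/2}w\rangle-\max_a\langle a,\hat z\rangle\\
&\overset{(a)}{\le}\E_w\max_a\langle P^{1/2}a,w\rangle\\
&\overset{(b)}{=}\tfrac12\,\E_w\max_{a,a'}\langle P^{1/2}(a-a'),w\rangle\\
&\overset{(c)}{\le}\tfrac12\,\kappa_mD(P).
\end{align*}
Step $(a)$ is subadditivity of the maximum. Step $(b)$ holds because $w$ and $-w$
have the same law. Step $(c)$ is Cauchy--Schwarz: the vectors $P^{1/2}(a-a')$ have
length at most $D(P)$ and lie in a common $m$-dimensional subspace, and the
projection of $w$ onto it has mean length $\kappa_m$. Summing over $t$ with
$P_{t|t-1}\preceq\overline P$ gives \eqref{eq:main}.
\end{proof}

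Since $\kappa_3/2=\sqrt{2/\pi}$, we recover \eqref{eq:oldbound} whenever $m\le3$
and $P_{\overline a}$ satisfies \eqref{eq:newhyp}. The condition $m\le3$ covers
$k\le4$ in any dimension, and $d\le3$ with any number of actions.

Theorem~\ref{thm:main} also gives a linear bound for every stable system, even if
no $P_a$ dominates the others. Indeed, suppose $\Gamma$ has spectral radius below
one. The solution of $Z=\Gamma Z\Gamma^\top+Q$ is positive definite by
Assumption~\ref{as:control}. Choose $c\ge1$ with $cZ\succeq\Sigma_0$. Then
$g(cZ,a)\preceq c\Gamma Z\Gamma^\top+Q\preceq cZ$, so $\overline P=cZ$ satisfies
\eqref{eq:newhyp}.

The second performance measure in \cite{GMS} is the angle $\theta_t\in[0,\pi]$
between $z_t$ and $\hat z_{t|t-1}$. Theorem~2 of that paper bounds its conditional
mean under the restriction $\theta_t\in[0,\pi/4]$. The next statement contains
that result and also applies when the angle can leave this interval.

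\begin{theorem}\label{thm:angle}
Let $s=\|\hat z_{t|t-1}\|^2$ and $\tau=\tr P_{t|t-1}$. On the event $s>0$,
\[
\E\bigl[\min\{\theta_t,\tfrac\pi4\}\mid\F_{t-1}\bigr]\le
\overline\theta_t\triangleq\frac12\arccos\Bigl(\frac{2s}{s+\tau}-1\Bigr).
\]
\end{theorem}

\begin{proof}
All expectations are conditional on $\F_{t-1}$. Put
$\vartheta=\min\{\theta_t,\pi/4\}$ and $c=s/(s+\tau)$. The ray through $z_t$ is at
distance at least $\sqrt s\sin\vartheta$ from $\hat z_{t|t-1}$, and $\sin^2$ is
convex on $[0,\pi/4]$. Hence
\begin{align*}
\sin^2(\E\vartheta)&\le\E\sin^2\vartheta
\le\frac{\E\|\hat z_{t|t-1}-cz_t\|^2}{s}\\
&=(1-c)^2+\frac{c^2\tau}{s}=\frac{\tau}{s+\tau}=\sin^2\overline\theta_t.
\end{align*}
The claim follows because $\sin^2$ is increasing on $[0,\pi/2]$.
\end{proof}

\subsection{Observability and Implicit Exploration}\label{sec:observability}

By \eqref{eq:kalman}, playing $a$ adds a random term to the next forecast for
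another action $\tilde a$. This implicit exploration term, denoted
$u_t(\tilde a\mid a)$ in \cite{GMS}, is a scalar multiple of
$\tilde a^\top\Gamma P_{t|t-1}a$. The criterion for its vanishing in
\cite[Theorem~4]{GMS} can be stated and proved as follows.

\begin{theorem}\label{thm:explore}
Suppose that for an invertible $T$ and a splitting of the coordinates into two
blocks, both $T^{-1}\Gamma T$ and $T^{-1}P_{t|t-1}T^{-\top}$ are block diagonal.
If $T^\top a$ is supported on the first block and $T^\top\tilde a$ on the second,
then $u_t(\tilde a\mid a)=0$.
\end{theorem}

\begin{proof}
Block diagonal matrices preserve the first block, so
\[
(T^\top\tilde a)^\top(T^{-1}\Gamma T)(T^{-1}P_{t|t-1}T^{-\top})(T^\top a)=0.
\]
The left side equals $\tilde a^\top\Gamma P_{t|t-1}a$.
\end{proof}

\section{Sharpness and Counterexamples}\label{sec:examples}

Theorem~\ref{thm:main} differs from the printed claim in its constant and in its
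hypothesis. We now show that neither change can be dropped. All examples satisfy
Assumptions~\ref{as:actions} and~\ref{as:control}.

\subsection{Studying the Constant}

\begin{theorem}\label{thm:sharp}
For each $m\ge1$, the constant $\kappa_m/2$ in \eqref{eq:main} is optimal, even
among instances that satisfy both \eqref{eq:oldhyp} and \eqref{eq:newhyp} with
$\overline P=P_{\overline a}$. Among these instances, \eqref{eq:oldbound} has a
counterexample for every $m\ge4$, and one with $k=5$.
\end{theorem}

\begin{proof}
Take $\Gamma=0$ and $Q=\Sigma_0=I_d$. Then $g\equiv I_d$, so both hypotheses hold
with $\overline P=P_{\overline a}=I_d$. The state $z_t$ is independent of
$\F_{t-1}$, so every policy has
\begin{equation}\label{eq:iid}
R_n=n\,\E\max_{a\in\A}\langle a,w\rangle,\qquad w\sim\N(0,I_d).
\end{equation}
Let $d=m$, and let $\A$ be a finite $\varepsilon$-net of the unit sphere that
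contains every $\pm e_i$. It has affine dimension $m$ and $D(I_d)=2$. Since
$\max_a\langle a,w\rangle\ge(1-\varepsilon)\|w\|$, we get
\[
R_n\ge(1-\varepsilon)\frac{\kappa_m}{2}\,nD(I_d).
\]
Letting $\varepsilon\to0$ proves optimality. For $m\ge4$ we have
$\kappa_m/2>\sqrt{2/\pi}$, so \eqref{eq:oldbound} fails for small $\varepsilon$.

Now take $d=5$ and $\A=\{e_1,\dots,e_5\}$. Here \eqref{eq:oldbound} reads
$R_n/n\le2/\sqrt\pi$. Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function, and let $Y\sim\N(0,1/2)$ be independent of $w$. Integration
by parts gives
\[
\frac{R_n}{n}=5\int x\varphi\Phi^4\,dx=20\int\varphi^2\Phi^3\,dx
=\frac{10}{\sqrt\pi}\,\E[\Phi(Y)^3].
\]
The last expectation is the probability that $Y-w_1$, $Y-w_2$, and $Y-w_3$ are all
positive. For three centered jointly Gaussian variables with correlations
$\rho_{ij}$, the classical orthant formula gives this probability as
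$\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$. Here each $\rho_{ij}=1/3$, so it
exceeds $\frac18+\frac1{4\pi}>\frac15$. Thus $R_n/n>2/\sqrt\pi$.
\end{proof}

For a quick check that \eqref{eq:oldbound} is false, take
$\A=\{\pm d^{-1/2}\}^d$ in \eqref{eq:iid}. The regret per round is
$\sqrt d\sqrt{2/\pi}$, whereas \eqref{eq:oldbound} allows only $2\sqrt{2/\pi}$.

\subsection{Studying the Covariance Hypothesis}

In the next example, each action makes the system observable when it is played
repeatedly. The dynamics swap two independent components, and KODE switches
actions so that it always measures the same one.

\begin{theorem}\label{thm:switch}
There is an instance with $d=2$ and $k=4$ that satisfies \eqref{eq:oldhyp} and on
which KODE has $R_n=\Omega(n^{3/2})$. Moreover, for every $C>0$ there is a stable
instance of the same size that satisfies \eqref{eq:oldhyp} and has
$R_n>CnD(P_{\overline a})$ for some $n$.
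\end{theorem}

\begin{proof}
For $0<\rho\le1$, take $\A=\{\pm e_1,\pm e_2\}$, $\sigma=1$, and
\[
\Gamma=\begin{pmatrix}0&1/2\\2\rho&0\end{pmatrix},\qquad
Q=\Sigma_0=\diag(1/4,\,3).
\]
The eigenvalues of $\Gamma$ are $\pm\sqrt\rho$.

We first verify \eqref{eq:oldhyp}. Each pair $(\Gamma,a^\top)$ is observable and
$Q\succ0$. Under these conditions $P=g(P,a)$ has exactly one positive semidefinite
solution \cite[Chapter~4]{anderson}. Put $f(x)=x/(1+x)$. On matrices $\diag(p,q)$,
the maps $g(\cdot,\pm e_1)$ and $g(\cdot,\pm e_2)$ act respectively by
\begin{align*}
(p,q)&\mapsto\bigl((q+1)/4,\ 4\rho^2f(p)+3\bigr),\\
(p,q)&\mapsto\bigl((f(q)+1)/4,\ 4\rho^2p+3\bigr).
\end{align*}
The first maps $[1,2]\times[3+2\rho^2,7]$ into itself, and the second maps
$[0,1/2]\times[0,3+2\rho^2]$ into itself. By Brouwer's theorem, each has a fixed
point in its rectangle. Hence \eqref{eq:oldhyp} holds with $\overline a=e_1$, and
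$D(P_{\overline a})\le2\sqrt7$ for every $\rho$.

Next we show that KODE alternates between the two axes. Suppose that $P_{t|t-1}$
is diagonal and positive definite and that $\hat z_{t|t-1}$ is a multiple of
$a_t$, as is true at $t=0$. Then $K_t$ is a nonzero multiple of $a_t$. So
$\hat z_{t+1|t}$ is a multiple of $\Gamma a_t$, and it is almost surely nonzero
because $X_t$ has a conditional density. Since $\Gamma a_t$ lies on the other axis,
so does $a_{t+1}$. The matrix $P_{t+1|t}$ is again diagonal and positive definite,
which completes the induction.

Thus $a_t=\pm e_1$ at all rounds of one parity, fixed by the choice of $a_0$. At
those rounds $r_t\ge|z_{t,2}|-|z_{t,1}|$. The coordinates $z_{t,1}$ and $z_{t,2}$
are centered Gaussians. Writing their variances as $x_t/4$ and $y_t$, we obtain
\begin{equation}\label{eq:lower}
\E[r_t]\ge\sqrt{2/\pi}\,\bigl(\sqrt{y_t}-\tfrac12\sqrt{x_t}\bigr),
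\end{equation}
where, by \eqref{eq:lgds},
\[
(x_0,y_0)=(1,3),\quad x_{t+1}=y_t+1,\quad y_{t+1}=\rho^2x_t+3.
\]
For $\rho=1$ we have $(x_1,y_1)=(4,4)$, and both sequences increase by $4$ every
two rounds. Hence $x_t\le2t+2\le y_t$, and \eqref{eq:lower} gives
$\E[r_t]\ge\sqrt{(t+1)/\pi}$ at every other round. Since $r_t\ge0$ at the remaining
rounds, $R_n=\Omega(n^{3/2})$.

Finally, given $C$, choose $n$ so that for $\rho=1$ the lower bounds
\eqref{eq:lower}, summed over the rounds $1\le t\le n$ of either parity, exceed
$2\sqrt7\,Cn$. Both finite sums are continuous in $\rho$, so the same holds for
some $\rho<1$.
\end{proof}

Together with Theorem~\ref{thm:main}, this example shows that \eqref{eq:oldhyp}
implies neither \eqref{eq:newhyp} nor $P_{t|t-1}\preceq P_{\overline a}$. The proof
of the offline angle estimate \cite[Theorem~3]{GMS} relies on the latter
inequality. We do not prove that estimate here.

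\section{Conclusion}\label{sec:conclusion}

We answered both parts of Problem~\ref{prob}. Under the covariance condition
\eqref{eq:newhyp}, the best constant in the regret bound for KODE is $\kappa_m/2$,
and the bound follows from subadditivity, symmetry, and Cauchy--Schwarz. The
constant $\sqrt{2/\pi}$ of \cite{GMS} is the value for $m=3$. Under the printed
condition \eqref{eq:oldhyp} alone no constant works, because a greedy learner can
leave part of the state unobserved even when every fixed action would reveal it.

\end{document}
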